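\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\begin{document}
\title{On the Greedy Guarantee for\\ Budgeted Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the budgeted influence maximization (BIM) problem, every node of a social network has a price, and one seeks an affordable seed set with the largest expected spread. The main theorem of Nguyen and Zheng states that the better of a greedy seed set and the best single node attains a fraction $1-1/\sqrt{e}$ of the optimum. Their argument inherits a known error. Later proofs solve an auxiliary optimization problem, in some cases by computer. We give a short, direct proof that holds for every nonnegative monotone submodular objective. If the guarantee failed, the distance to the optimum would decay exponentially in the money spent: at full rate until a first optimal node is discarded, and at half rate until a second one is. The amounts spent at these two moments add up to more than the budget, and this yields the exponent $1/2$.
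\end{abstract}

\section{Introduction}
\label{sec:intro}
A viral marketing campaign pays a few members of a social network to adopt a product and relies on them to pass it on. Different members ask different prices. The advertiser thus faces the budgeted influence maximization (BIM) problem: choose seeds of total cost at most $b$ so that the expected number of people reached is as large as possible.

Nguyen and Zheng~\cite{nz} study a natural algorithm for this task. It scans the nodes greedily by spread gained per unit cost, discards those that it can no longer afford, and finally compares the result with the best single node. Their main theorem asserts an approximation ratio of $1-1/\sqrt{e}$ ($\approx 0.393$). The difficulty in proving it is that the usual greedy recurrence breaks down once a node of the optimal solution has been discarded.

In this paper, we show that in any counterexample the recurrence would survive the first such discard at half its rate, and that half the rate is enough. Our contributions are the following:
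\begin{itemize}
\item We prove the theorem from one submodularity inequality and the bound $1-t\le e^{-t}$. The proof has no case analysis, no continuous interpolation and no optimization over parameters.
\item We exhibit a small network on which a step of the argument in~\cite{nz} fails, so that argument does not itself provide a short proof.
\end{itemize}
The ratio is not new, and larger ratios are known through longer proofs.

Section~\ref{sec:related} reviews earlier analyses. Section~\ref{sec:bim} states the problem, the algorithm and the theorem. Section~\ref{sec:compare} compares our proof with its predecessors, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\section{Related Work}
\label{sec:related}
Kempe {\it et al.}~\cite{kkt} showed that influence spread is monotone and submodular. For unit costs, the ratio $1-1/e$ then follows from the greedy recurrence of Nemhauser {\it et al.}~\cite{nwf}. For general costs, Wolsey~\cite{wolsey} obtained $0.357$ by comparing a greedy set with a single element. Cohen and Katzir~\cite{ck} obtained $(e-1)/(2e-1)\approx0.387$ in a coverage setting.

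Khuller {\it et al.}~\cite{kmn} stated the ratio $1-1/\sqrt e$ for budgeted maximum coverage, and the proof in~\cite{nz} is adapted from theirs. Zhang {\it et al.}~\cite{zhang} pointed out that the proof in~\cite{kmn} is flawed.

Tang {\it et al.}~\cite{tang} gave the first correct proof, and their work is the closest to ours. They derive several relations between the greedy and optimal values, collect them as the constraints of an optimization problem, and bound its minimum. They use this method once to obtain $0.405$, and again in their Section~6.2 for $1-1/\sqrt e$ alone. The latter is the simplest earlier proof that we know of.

Feldman {\it et al.}~\cite{fns} raised the guarantee to $0.427$, and Kulik {\it et al.}~\cite{kss} showed that it cannot exceed $0.42945$. A recent preprint of Baliga {\it et al.}~\cite{bxb} determines the exact ratio, about $0.42944$. The lower bounds in~\cite{fns} and~\cite{bxb} are computer-assisted.

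Besides the classical recurrence, we borrow two ideas. Cutting the run at the first two discarded optimal nodes comes from~\cite[Sec.~3.1]{tang}. Setting one optimal node aside, bounding its gain by its own value and averaging over the others is also a known step; see~\cite[Lemma~4]{fns}. All three are derived where they are used.

\section{The Budgeted Influence Maximization Problem}
\label{sec:bim}

\subsection{Problem Formulation}
Let $\mathcal G=(V,E)$ be a finite directed graph with a probability on each edge. In the Independent Cascade model, the spread $\sigma(S)$ of a seed set $S\subseteq V$ equals the expected number of nodes reachable from $S$ when each edge is kept independently with its probability~\cite{kkt}. Write $\sigma(w)=\sigma(\{w\})$ and
\[
\sigma(w\mid S)=\sigma(S\cup\{w\})-\sigma(S).
\]
For any fixed choice of edges, the set of nodes reachable from $w$ but not from $S$ can only shrink as $S$ grows. Hence
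\[
\sigma(w\mid S)\ge\sigma(w\mid T)\ge0\qquad\text{for } S\subseteq T,
\]
that is, $\sigma$ is {\it submodular} and {\it monotone}. We use only these two properties and $\sigma\ge0$.

We are given a budget $b$ and a cost $c(w)>0$ for each node.\footnote{Zero costs can be allowed by setting $\delta(w)=+\infty$ for such nodes in Algorithm~\ref{algo:naive}. They are then added first, and the conclusion of~\eqref{eq:decay} holds for them by monotonicity. The proof is otherwise unchanged.} As in~\cite{nz}, nodes costing more than $b$ are deleted beforehand. A set $S$ is {\it feasible} if $c(S)=\sum_{w\in S}c(w)\le b$. BIM asks for a feasible set of maximum spread. We fix one such set $S^*$ and call its nodes {\it optimal}.

\subsection{The Seed Selection Algorithm}
Algorithms~\ref{algo:naive} and~\ref{algo:improved} restate the procedures of~\cite{nz} under their original names. The nodes in $U$ are called {\it candidates}. Each node is eventually either added or discarded, and ties are broken arbitrarily.

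\begin{algorithm}[t]
\caption{Naive Greedy}
\label{algo:naive}
\Input{$V,\sigma,c,b$}
$S\leftarrow\emptyset$, $U\leftarrow V$\;
\While{$U\neq\emptyset$}{
  pick $x\in U$ maximizing $\delta(x)=\sigma(x\mid S)/c(x)$\;
  remove $x$ from $U$\;
  \eIf{$c(S)+c(x)\le b$}{add $x$ to $S$\;}{discard $x$\;}
}
\Output{$S$}
\end{algorithm}

\begin{algorithm}[t]
\caption{Improved Greedy}
\label{algo:improved}
\Input{$V,\sigma,c,b$}
$S_1\leftarrow$ the output of Algorithm~\ref{algo:naive}\;
$s_{\max}\leftarrow$ a node $w$ maximizing $\sigma(w)$\;
\Output{whichever of $S_1$, $\{s_{\max}\}$ has larger spread}
\end{algorithm}

\medskip
\begin{thm}[Theorem 1 of~\cite{nz}]
\label{thm:main}
On every BIM instance, and more generally for every nonnegative monotone submodular $\sigma$, Algorithm~\ref{algo:improved} returns a feasible set of spread at least $(1-1/\sqrt e)\,\sigma(S^*)$.
\end{thm}
\medskip

The proof, given in the Appendix, follows a single quantity: the {\it gap} $\sigma(S^*)-\sigma(S)$. In a counterexample, no node is ever worth as much as three quarters of the gap. Moreover, the first optimal node to be discarded costs more than half the budget. The other optimal nodes therefore offer a quarter of the gap for at most half the budget, which is the half rate that we need.

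\section{Comparison of Proofs}
\label{sec:compare}
This section is not used in the proof of Theorem~\ref{thm:main}.

\subsection{An Illustrative Example}
The argument in~\cite{nz} rests on the bound
\begin{equation}
\label{eq:old}
\sigma(S)\ge\Big[1-\prod_{x\in S}\Big(1-\frac{c(x)}{b}\Big)\Big]\sigma(S^*),
\end{equation}
which is valid as long as no optimal node has been discarded. Case~2.2 of that argument applies it to the final set $S_1$, assuming only that $c(S_1)\ge b/2$ and that no node has spread above $\sigma(S^*)/2$.

These assumptions do not suffice. Take five disjoint cliques of sizes $13,13,20,20,1$, with all edge probabilities equal to one. Let each node in them cost $3,3,5,5,4$, respectively, and let $b=10$. The optimum seeds the two large cliques and has spread $40$. Naive Greedy seeds the two cliques of size $13$, discards all nodes of the large cliques, and adds the isolated node. Both assumptions hold and $\sigma(S_1)=27$, whereas~\eqref{eq:old} would require at least $(1-0.7^2\cdot0.6)\cdot40=28.24$.

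\subsection{Source of the Simplification}
Let $A$ be the seed set when the first optimal node $u$ is discarded. To go beyond this point, Tang {\it et al.}~\cite[Cor.~3.4]{tang} restart the analysis with the residual objective $\sigma(A\cup\cdot)-\sigma(A)$ and the smaller target $S^*\setminus(A\cup\{u\})$. Feldman {\it et al.}~\cite[Lemma~4]{fns} likewise lower the target, by $\sigma(u)$. The estimates before and after the discard then measure progress toward different targets. They must be traded off against each other over the unknown costs and values, which is the role of the auxiliary optimization problem.

We instead charge $u$ as a fixed {\it fraction of the current gap}. The objective and the target stay the same, and only the rate changes. The two estimates then simply multiply. In their product, the amounts spent at the first two discards of optimal nodes occur only through their sum, and the feasibility of $S^*$ bounds this sum directly. Nothing is left to optimize.

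\section{Conclusion}
\label{sec:conclusion}
The $(1-1/\sqrt e)$ guarantee for BIM follows from the classical greedy recurrence, run at rate $1$ and then at rate $1/2$. The exponent is the average of the budget fractions spent when the first two optimal nodes are discarded. The argument as given does not recover the sharper constants of~\cite{tang,fns,bxb}.

\appendix
\noindent{\bf Proof of Theorem~\ref{thm:main}}
\smallskip

\begin{IEEEproof}
Both $S_1$ and $\{s_{\max}\}$ are feasible. We may assume $\sigma(S^*)>0$ and rescale so that $\sigma(S^*)=b=1$. Put $g(S)=1-\sigma(S)$. Below, $S$ is any seed set held by Naive Greedy during its run.

Suppose that the theorem fails. Then every such $S$, and every single node $w$, has spread below $1-e^{-1/2}$. Since $e^{-1/2}>3/5$, we have
\begin{equation}
\label{eq:fail}
g(S)>e^{-1/2},\qquad
\sigma(w\mid S)\le\sigma(w)<\tfrac25<\tfrac34\,g(S).
\end{equation}
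Monotonicity and submodularity give
\begin{equation}
\label{eq:sub}
g(S)\le\sigma(S\cup S^*)-\sigma(S)\le\sum_{w\in S^*\setminus S}\sigma(w\mid S).
\end{equation}
By~\eqref{eq:fail}, this sum must have at least two terms. Taking $S=S_1$ shows that at least two optimal nodes are discarded. Let $u$ be the first and $v$ the second, and let $A\subseteq B$ be the seed sets at those two moments. Then $c(A)>1-c(u)$ and $c(B)>1-c(v)$, while $c(u)+c(v)\le1$. Hence
\begin{equation}
\label{eq:sum}
c(A)+c(B)>1.
\end{equation}
Whenever a node $x$ with $\delta(x)\ge\lambda g(S)$ is added to $S$, the bound $1-t\le e^{-t}$ gives
\begin{equation}
\label{eq:decay}
g(S\cup\{x\})=g(S)-c(x)\delta(x)\le e^{-\lambda c(x)}g(S).
\end{equation}

{\it From $\emptyset$ to $A$.} When $x$ is picked, every $w\in S^*\setminus S$ is still a candidate, so $\sigma(w\mid S)\le c(w)\delta(x)$. These nodes cost at most $1$ in total, so~\eqref{eq:sub} yields $\delta(x)\ge g(S)$. Applying~\eqref{eq:decay} with $\lambda=1$ to each added node, starting from $g(\emptyset)\le1$, we get
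\[
g(A)\le e^{-c(A)}.
\]
By~\eqref{eq:fail}, this forces $c(A)<1/2$, and so $c(u)>1/2$.

{\it From $A$ to $B$.} When $x$ is picked, every $w\in S^*\setminus S$ other than $u$ is still a candidate, and these nodes cost at most $1-c(u)<1/2$ in total. Bounding the term of $u$ in~\eqref{eq:sub} by~\eqref{eq:fail}, we obtain
\[
g(S)\le\tfrac34\,g(S)+\tfrac12\,\delta(x),
\]
that is, $\delta(x)\ge g(S)/2$. Applying~\eqref{eq:decay} with $\lambda=1/2$ to each node of $B\setminus A$, and then~\eqref{eq:sum}, we get
\begin{align*}
g(B)&\le e^{-c(A)}\,e^{-(c(B)-c(A))/2}\\
&=e^{-(c(A)+c(B))/2}<e^{-1/2}.
\end{align*}
This contradicts~\eqref{eq:fail}.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{nz}
H.~Nguyen and R.~Zheng, ``On budgeted influence maximization in social networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~6, 2013. arXiv:1204.4491.

\bibitem{kkt}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. ACM SIGKDD}, 2003, pp.~137--146.

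\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, pp.~265--294, 1978.

\bibitem{wolsey}
L.~A. Wolsey, ``Maximising real-valued submodular functions: Primal and dual heuristics for location problems,'' \emph{Math. Oper. Res.}, vol.~7, no.~3, pp.~410--425, 1982.

\bibitem{ck}
R.~Cohen and L.~Katzir, ``The generalized maximum coverage problem,'' \emph{Inf. Process. Lett.}, vol.~108, no.~1, pp.~15--22, 2008.

\bibitem{kmn}
S.~Khuller, A.~Moss, and J.~Naor, ``The budgeted maximum coverage problem,'' \emph{Inf. Process. Lett.}, vol.~70, no.~1, pp.~39--45, 1999.

\bibitem{zhang}
P.~Zhang, Z.~Bao, Y.~Li, G.~Li, Y.~Zhang, and Z.~Peng, ``Trajectory-driven influential billboard placement,'' in \emph{Proc. ACM SIGKDD}, 2018.

\bibitem{tang}
J.~Tang, X.~Tang, A.~Lim, K.~Han, C.~Li, and J.~Yuan, ``Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~5, no.~1, Art.~8, 2021. arXiv:2008.05391.

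\bibitem{fns}
M.~Feldman, Z.~Nutov, and E.~Shoham, ``Practical budgeted submodular maximization,'' arXiv:2007.04937, 2020.

\bibitem{kss}
A.~Kulik, R.~Schwartz, and H.~Shachnai, ``A refined analysis of submodular greedy,'' arXiv:2102.12879, 2021.

\bibitem{bxb}
K.~Baliga, A.~Xie, and A.~Byju, ``Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$,'' arXiv:2611.13575, 2026.

\end{thebibliography}
\end{document}
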